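\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\range}{range}

\title{\textbf{On the failure of BFGS on the maximum of two\\ smooth strongly convex functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The BFGS method with an Armijo-Wolfe line search cannot converge to a non-stationary point of the maximum of two linear functions. In the plane, it was recently shown to converge locally at non-degenerate minimizers of convex maxima of smooth functions. We prove that in every dimension $n\ge3$ both properties fail for the maximum of two $C^\infty$ strongly convex functions. The example is an arbitrarily small smooth perturbation of $\frac12\|x\|^2+|x^{(1)}|$. From starting points arbitrarily close to its minimizer, with the identity as initial matrix and the standard bracketing line search, the iterates converge to points at which the two gradients are linearly independent. If all Armijo-Wolfe step sizes and initial matrices are allowed, the same happens for two explicit strongly convex quartic polynomials in three variables, and failing runs persist under all small smooth perturbations of the two pieces.
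\end{abstract}

\section{Introduction}

For smooth convex functions with bounded level sets, Powell \cite{Powell} proved that the BFGS method drives the objective to its minimum, for any initial matrix and any step sizes that satisfy the Armijo-Wolfe conditions. Lewis and Overton \cite{LO} found that the unmodified method is also very effective on non-smooth problems. Their experiments suggest that the iterates may approach a ridge of non-differentiable points, but then learn its direction and move along it.

This has been proved for the simplest ridge. Lewis and Zhang \cite{LZ} showed that the method cannot converge to a non-stationary point of the maximum of two affine functions. Xie and W\"achter \cite{XW} proved that on $|v_1\T x|+v_2\T x$, with $v_1,v_2$ linearly independent, every choice of Armijo-Wolfe steps leads to an unbounded direction in finitely many iterations. They hoped that this would help to explain why BFGS does not get stuck on more general functions. Their function is the first-order model of the maximum of two smooth functions at any point of the ridge where the two gradients are independent. It is therefore natural to ask whether such a point can ever be the limit of the iterates.

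The question is closely tied to local convergence, because such points accumulate at every non-degenerate minimizer on the ridge. Gebken \cite{Gebken} proved that limits near a non-degenerate minimizer are stationary, under assumptions on the behavior of the BFGS matrices. The strongest results without such assumptions are due to Xie \cite{Xie}. He proved convergence for sums of a smooth convex function and a sublinear function, which settled the example $u^2+|v|$ of Guo and Lewis \cite{GL}. He also proved local convergence when the smooth pieces are separated by flat interfaces. For curved interfaces his theorem is planar: in $\R^2$, under a condition on the contours, a non-degenerate minimizer of a convex maximum of smooth functions has a basin of attraction that does not depend on the initial matrix or the step sizes \cite[Corollary~7]{Xie}. The same paper contains convex counterexamples with four pieces. There the limit is a corner at which three pieces meet and zero lies in the affine hull of their gradients. These examples do not decide what happens on a smooth ridge, or near a non-degenerate minimizer, when $n\ge3$.

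In this paper we show that BFGS can fail in exactly this situation.
\begin{itemize}
\item Theorem~\ref{thm:main} concerns the algorithm of \cite{LO}, with its bracketing line search and $H_0=I$. It fails from points arbitrarily close to the minimizer of a function whose two pieces are $C^\infty$, strongly convex, arbitrarily close to $\frac12\|x\|^2\pm x^{(1)}$, and equal to these quadratics to infinite order at the minimizer.
\item Theorem~\ref{thm:twist} concerns arbitrary Armijo-Wolfe steps, as in \cite{Powell,XW,GL}. It gives a condition on third derivatives under which failing sequences exist. The condition holds on an open set of problems in $\R^3$, and it holds arbitrarily close to the minimizer of
\begin{equation}\label{eq:quartic}
f(x)=\tfrac12\|x\|^2+100\|x\|^4+\left|v+4z^3-3zw^2\right|,\qquad x=(v,w,z).
\end{equation}
\end{itemize}
Thus the planar theorem of \cite{Xie} does not extend to higher dimensions, even for polynomial pieces, and the assumptions on the matrices in \cite{Gebken} cannot be dropped. We make no claim that failure has positive probability under random initialization.

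The mechanism is as follows. After a very short step across the ridge, the inverse Hessian approximation almost annihilates the normal of the ridge. After two such steps with slightly different normals, it almost annihilates a plane. In $\R^3$ the method is then confined to a line, and it moves to the minimizer on that line. There the slope along the line is so small that a very faint bend of the ridge can cause another short step, and the process repeats.

Fitting a function to a desired BFGS run is a familiar device \cite{Dai,Masc}. Smooth compactly supported perturbations serve this purpose in \cite{LLW}. Copies of a failing run at shrinking scales, and a rescaled return map, appear in \cite{Xie}. To our knowledge, the mechanism just described is new.

Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:relations} collects relations satisfied by the update. The main result is proved in Section~\ref{sec:main}. Section~\ref{sec:poly} treats the polynomial example and its perturbations, and Section~\ref{sec:conclusion} concludes.

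\textbf{Notation.} We write $x^{(i)}$ for the components of $x$, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean norm and its operator norms. Smooth means $C^\infty$, and $\|h\|_r=\max_{j\le r}\sup_x\|\nabla^jh(x)\|$. Balls are closed, and $\frac12D$ is the ball concentric with $D$ of half its radius. We denote by $\chi_D$ a translate and dilate of one fixed smooth cutoff, with values in $[0,1]$, supported in $D$ and equal to $1$ on $\frac12D$.

\section{Description of the problem}\label{sec:problem}

We consider
\[
\min_{x\in\R^n}\ f(x)=\max\{f_+(x),f_-(x)\},
\]
where the \textbf{pieces} $f_\pm$ are smooth. A piece is \textbf{active} where it equals $f$, and the set $\{f_+=f_-\}$ is the \textbf{ridge}. Suppose that the pieces are strongly convex. A minimizer on the ridge is called \textbf{non-degenerate} if the two gradients there are distinct and zero is a convex combination of them with positive weights. A point at which the two gradients are linearly independent is never stationary.

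Given $x_0$ and a positive definite matrix $H_0$, the BFGS method computes
\begin{gather*}
g_k=\nabla f(x_k),\qquad p_k=-H_kg_k,\qquad s_k=\alpha_kp_k,\qquad x_{k+1}=x_k+s_k,\\
y_k=g_{k+1}-g_k,\qquad H_{k+1}=\cU(H_k,s_k,y_k),
\end{gather*}
where
\[
\cU(H,s,y)=\cP(H,s,y)+\frac{ss\T}{s\T y},\qquad
\cP(H,s,y)=\Bigl(I-\frac{sy\T}{s\T y}\Bigr)H\Bigl(I-\frac{ys\T}{s\T y}\Bigr).
\]
The step size $\alpha_k>0$ must satisfy the \textbf{sufficient decrease condition} and the \textbf{curvature condition},
\begin{align}
f(x_{k+1})&\le f(x_k)+c_1g_k\T s_k,\label{eq:armijo}\\
g_{k+1}\T s_k&\ge c_2g_k\T s_k.\label{eq:wolfe}
\end{align}
A \textbf{BFGS sequence} is an infinite sequence generated in this way, with only one piece active at each iterate.

\begin{assumption}\label{ass}
Throughout the paper, $0<c_1<c_2<1$ are fixed and $c_1<1/2$.
\end{assumption}

The \textbf{bracketing line search} \cite[Algorithm~4.6]{LO} starts with the bracket $(0,\infty)$ and the trial step size $1$. If \eqref{eq:armijo} fails, the trial becomes the upper end of the bracket. Otherwise, if the derivative does not exist or \eqref{eq:wolfe} fails, it becomes the lower end. In the remaining case it is accepted. The next trial is twice the lower end while the bracket is unbounded, and the midpoint afterwards.

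We will use two elementary facts. First, on a strictly convex quadratic in one variable, a step that is $\theta$ times the step to the minimizer satisfies \eqref{eq:wolfe} and \eqref{eq:armijo} strictly if and only if, respectively,
\begin{equation}\label{eq:theta}
\theta>1-c_2\qquad\text{and}\qquad\theta<2(1-c_1).
\end{equation}
By Assumption~\ref{ass}, both hold for $\theta=1$. Second, BFGS sequences and their step sizes are invariant under affine changes of variables and positive scalings of $f$, provided that $H_k^{-1}$ is transformed like a Hessian.

\section{Iterative relations}\label{sec:relations}

Let $B_k=H_k^{-1}$ and $q_k=g_k\T H_kg_k$. The update has the well-known equivalent form
\begin{equation}\label{eq:B}
B_{k+1}=\bar B_k+\frac{y_ky_k\T}{s_k\T y_k},\qquad \bar B_k=B_k-\frac{g_kg_k\T}{q_k}.
\end{equation}
By the Cauchy-Schwarz inequality, $\bar B_k$ is positive semidefinite with kernel $\R p_k$.

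The maps $\cU$ and $\cP$ are continuous wherever $s\T y>0$, even if $H$ is singular. Moreover,
\begin{equation}\label{eq:limit}
\cU(H,\alpha p,y)=\cP(H,p,y)+\alpha\,\frac{pp\T}{p\T y},
\end{equation}
so $\cP$ describes the effect of a step of vanishing length.

\begin{lemma}\label{lem:P}
Let $H\succeq0$, $p\in\range H$, $p\T y>0$ and $\alpha>0$.
\begin{enumerate}
\item[(a)] The range of $\cP(H,p,y)$ is $\range H\cap y^\perp$, and the range of $\cU(H,\alpha p,y)$ is $\range H$.
\item[(b)] Both matrices depend on $y$ only through its orthogonal projection onto $\range H$.
\item[(c)] If $\xi\T p=0$, then $\xi\T\cP(H,p,y)\xi=\xi\T H\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=I-py\T/p\T y$ be the projection onto $y^\perp$ along $p$. Then $\cP=(QH^{1/2})(QH^{1/2})\T$. The matrix $Q$ maps $\range H$ onto $\range H\cap y^\perp$, and its restriction to $\range H$ depends only on the projection of $y$. Together with \eqref{eq:limit}, this gives (a) and (b). Part (c) follows from $Q\T\xi=\xi$.
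\end{proof}

The next relations are used in Section~\ref{sec:poly}. Suppose that $p_k^{(1)}\ne0$. Let $l_k=p_k/p_k^{(1)}$, and let $S_k\succ0$ be the matrix obtained from $\bar B_k$ by deleting the first row and column. We call $(x_k,l_k,S_k)$ the \textbf{state}. It determines $\bar B_k$, and hence all possible continuations of the run. Every triple $(x,l,S)$ with $l^{(1)}=1$, $S\succ0$ and $\nabla f(x)\T l\ne0$ is a state: take $B=\bar B+\nabla f(x)\nabla f(x)\T$. A hat denotes deletion of the first component of a vector.

\begin{lemma}\label{lem:state}
Write $g=g_{k+1}$, $y=y_k$, $l=l_k$, $S=S_k$, $b=s_k\T y_k$, and put
\[
h=\hat g-\frac{g\T l}{y\T l}\,\hat y,\qquad d=(0,S^{-1}h).
\]
Then
\begin{align}
H_{k+1}g&=d-\frac{y\T d}{y\T l}\,l+\frac{b\,g\T l}{(y\T l)^2}\,l,\label{eq:dir}\\
q_{k+1}&=b\Bigl(\frac{g\T l}{y\T l}\Bigr)^2+h\T S^{-1}h,\qquad
S_{k+1}=S+\frac{\hat y\hat y\T}{b}-\frac{\hat g\hat g\T}{q_{k+1}}.\label{eq:S}
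\end{align}
\end{lemma}

\begin{proof}
The vectors $\bar B_kd$ and $g-(g\T l/y\T l)y$ are both orthogonal to $l$, and they agree after deletion of the first component. Hence they are equal. The inner product of $y$ with the right-hand side of \eqref{eq:dir} is $b\,g\T l/y\T l$. By \eqref{eq:B}, $B_{k+1}$ therefore maps this right-hand side to $g$. Multiplying \eqref{eq:dir} by $g\T$ gives $q_{k+1}$, and the last formula is a block of \eqref{eq:B}.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}[Main result]\label{thm:main}
Let $n\ge3$, $r\ge2$ and $0<\varepsilon\le1/2$. There are smooth functions $h_\pm$ on $\R^n$, with $\|h_\pm\|_r\le\varepsilon$ and vanishing to infinite order at the origin, such that
\[
f=\max\{f_+,f_-\},\qquad f_\pm(x)=\tfrac12\|x\|^2\pm x^{(1)}+h_\pm(x),
\]
has the following property. Every neighborhood of the origin contains a point $x_0$ from which the BFGS method with $H_0=I$ and the bracketing line search generates a BFGS sequence that converges to a non-stationary point $x_*$. The point $x_*$ lies on the ridge, and $\nabla f_+(x_*)$ and $\nabla f_-(x_*)$ are linearly independent.
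\end{theorem}

The pieces satisfy $(1-\varepsilon)I\preceq\nabla^2f_\pm\preceq(1+\varepsilon)I$, and the origin is the unique minimizer and is non-degenerate. It suffices to treat $n=3$, since additional variables that start at zero remain there.

We build the function and the run together, modifying the function in smaller and smaller balls. To protect the earlier steps, we record a few inequalities that determine the outcome of each line search.

Consider a step from $x$ to $x+\alpha p$ in which the gradient of an active piece is used at each end. We call the step \textbf{certified} if $\alpha=2^N$ with $N\in\mathbb Z$ and the following hold:
\begin{itemize}
\item \eqref{eq:armijo} and \eqref{eq:wolfe} hold strictly;
\item if $N<0$, then \eqref{eq:armijo} fails for the step size $2\alpha$;
\item if $N>0$, then \eqref{eq:wolfe} fails for the step size $\alpha/2$ with the gradient of either piece.
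\end{itemize}
The two or three points involved are the \textbf{witnesses} of the step.

\begin{lemma}\label{lem:cert}
If $f$ is convex and only one piece is active at each end of a certified step, then the bracketing line search returns that step.
\end{lemma}

\begin{proof}
If $N<0$, convexity implies that \eqref{eq:armijo} fails for all step sizes of at least $2\alpha$. The search therefore halves its trial until it reaches $\alpha$. If $N>0$, convexity implies that for all step sizes up to $\alpha/2$ condition \eqref{eq:armijo} holds and both one-sided derivatives violate \eqref{eq:wolfe}. The search therefore doubles its trial until it reaches $\alpha$. If $N=0$, the first trial is accepted.
\end{proof}

The next lemma produces very short steps. It also holds with the pieces interchanged.

\begin{lemma}\label{lem:short}
Suppose that both pieces have Hessian $I$ near $x$ and that $f_+(x)=f_-(x)$. Let $g=\nabla f_+(x)$, $y=\nabla f_-(x)-g$, $H\succ0$ and $p=-Hg$, and assume that
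\begin{equation}\label{eq:block}
q:=g\T Hg>0,\qquad p\T y>(1-c_1)q.
\end{equation}
There is a compact interval $J\subset(0,\infty)$ of positive length such that the following holds for all large $j$ and all $\vartheta\in J$. If $f_-$ is lowered near $x$ by the constant $\vartheta2^{-j}$, then the step size $2^{-j}$ is certified, and only $f_-$ is active at the new iterate. The new iterate and matrix do not depend on $\vartheta$, and they tend to $x$ and $\cP(H,p,y)$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Let $d=p\T y-(1-c_1)q>0$ and choose $J\subset(d,\min\{2d,p\T y\})$. For small $\alpha\ge2^{-j}$ we have $\alpha p\T y>\vartheta2^{-j}$, so only $f_-$ is active at $x+\alpha p$, and
\[
f(x+\alpha p)-f(x)+c_1\alpha q=\alpha d-\vartheta2^{-j}+\tfrac12\alpha^2\|p\|^2.
\]
For large $j$ this is negative at $\alpha=2^{-j}$ and positive at $\alpha=2^{1-j}$. The derivative along $p$ at the new iterate exceeds $p\T y-q>-c_2q$. The gradient difference is $y+2^{-j}p$, so the last claim follows from \eqref{eq:limit}.
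\end{proof}

We now describe the objects of the induction. A \textbf{stage} in a ball $D$ consists of two smooth pieces and a finite run with $H_0=I$, ending at a pair $(x,H)$, such that:
\begin{enumerate}
\item[(S1)] both pieces have Hessian $I$ on $\frac12D$;
\item[(S2)] $x$ lies in the interior of $\frac12D$, $f_+(x)=f_-(x)$, and the gradient used at $x$ is $g=\nabla f_+(x)$;
\item[(S3)] all steps are certified, only one piece is active at each earlier iterate, and all witnesses other than $x$ lie outside $D$.
\end{enumerate}
The tie at $x$ will be broken when the run is continued. The \textbf{end} of the stage is the tuple $(x,H,g,y)$, where $y=\nabla f_-(x)-g$.

Let $\cL$ be the set of numbers $2^{-N}\theta$ such that $N\ge0$ is an integer, $\theta\ne1$ satisfies \eqref{eq:theta}, and either $N=0$ or $\theta/2<1-c_2$. Fix $\theta_0$ with $1-c_2<\theta_0<\min\{1,2(1-c_2)\}$. Then $2^{-N}\theta_0\in\cL$ for every $N\ge0$.

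A tuple $(x,H,g,y)$ with $H\succeq0$ is \textbf{pinned} in $D$ if it satisfies \eqref{eq:block} with $p=-Hg$, and if there are $\lambda\in\cL$ and a unit vector $\ell$ such that:
\begin{enumerate}
\item[(P1)] $\cP(H,p,y)=\lambda\ell\ell\T$;
\item[(P2)] $R:=-g\T\ell>0$, and the segment $[x,x+2R\ell]$ lies in the interior of $\frac12D$;
\item[(P3)] $g$, $y$ and $\ell$ are linearly independent.
\end{enumerate}
The matrix in a pinned tuple is singular, so it can arise only as a limit. A \textbf{trap} in $D$ is a sequence of stages in $D$ whose ends converge to a pinned tuple. The key fact is that one trap leads to another, at an arbitrarily small cost in any $C^r$ norm.

\begin{lemma}\label{lem:continue}
Let a trap in $D$, an integer $r$ and a number $\varepsilon>0$ be given. There is a ball $D'\subset\frac12D$ with the following property. For every sufficiently late stage $\Sigma$ of the trap, there is a trap in $D'$ all of whose stages extend the run of $\Sigma$ by three steps inside $D$. Their pieces differ from those of $\Sigma$ by functions $h$ supported in $D$ with $\|h\|_r<\varepsilon$.
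\end{lemma}

\begin{proof}
Let $(\bar x,\bar H,\bar g,\bar y)$ be the pinned limit, with associated $\ell$, $R$ and $\lambda=2^{-N}\theta$. The point $z=\bar x+R\ell$ differs from
\[
\bar x,\qquad\bar x+\tfrac12\theta R\ell,\qquad\bar x+\theta R\ell,
\]
because $\theta\ne1$ and $\theta<2$. Choose a ball $D'$ with center $z$ that lies in the interior of $\frac12D$ and contains none of these three points.

Let $(x,H,g,y)$ be the end of $\Sigma$, and let $p=-Hg$. In Steps 1 and 2, limits are taken as $\Sigma$ runs through the given trap.

\medskip\noindent\emph{Step 1: the run after a step of length zero.}
By Lemma~\ref{lem:P}(a), the matrix $H^\circ=\cP(H,p,y)$ has range $\Pi=y^\perp$. Also $H^\circ\to\lambda\ell\ell\T$. On $(x+\Pi)\cap\frac12D$ the two pieces coincide, and their gradients differ by $y$. Define
\begin{align*}
s'&=-2^NH^\circ g,& x'&=x+s',& H'&=\cU(H^\circ,s',s'),\\
s''&=-H'\nabla f_+(x'),& x''&=x'+s'',& H''&=\cU(H',s'',s'').
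\end{align*}
By continuity,
\[
s'\to\theta R\ell,\qquad s''\to(1-\theta)R\ell\ne0,\qquad x''\to z,\qquad H',H''\to\ell\ell\T.
\]
By \eqref{eq:theta} and the definition of $\cL$, these two steps, with step sizes $2^N$ and $1$, are certified in the limit. Hence they are certified for late $\Sigma$.

The matrix $H''$ has range $\Pi$ and satisfies $H''s''=s''$. With $a=s''/\|s''\|$, we can therefore write
\[
H''=aa\T+\sigma^2mm\T,\qquad \sigma>0,\qquad\sigma\to0,
\]
where $a,m$ is an orthonormal basis of $\Pi$. Since $\nabla f_+(x'')\to\bar g+R\ell$, we have $a\T\nabla f_+(x'')\to0$. By (P3), the sign of $m$ can be chosen so that $G:=m\T\nabla f_+(x'')$ tends to a limit $\bar G>0$.

\medskip\noindent\emph{Step 2: two small tilts.}
Let $t=-\sigma-a\T\nabla f_+(x'')$, so that $t\to0$. Add the function
\[
X\mapsto t\,\chi_{D'}(X)\,a\T(X-x'')
\]
to both pieces. The gradient $g_{\rm new}$ of $f_+$ at $x''$ now has the projection $-\sigma a+Gm$ onto $\Pi$. The projected gradient difference of the last step becomes $s''+ta$, which is still parallel to $a$. Thus $H''$ is replaced by
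\[
H_{\rm new}=\cU(H',s'',s''+ta)=\kappa aa\T+\sigma^2mm\T,\qquad\kappa=\frac{\|s''\|}{\|s''\|+t}\to1.
\]
The next search direction and the corresponding value of $q$ are
\[
p_{\rm new}=\kappa\sigma a-\sigma^2Gm,\qquad q_{\rm new}=\sigma^2(\kappa+G^2).
\]

Fix $\omega_0\in(0,1]$ such that $2\omega_0\bar G$ is less than the radius of $\frac12D'$. For $\omega\in[\omega_0/2,\omega_0]$, put
\[
\Delta=\frac{2(1+\bar G^2)}{\omega}\,\sigma\,(m+\omega a),
\]
and add $X\mapsto\chi_{D'}(X)\Delta\T(X-x'')$ to $f_-$ only. This bends the ridge: on $\frac12D'$ the gradients now differ by $y_{\rm new}=y+\Delta$. Since $D'$ is fixed and $t,\sigma\to0$, both tilts have $C^r$ norm below $\varepsilon/4$ for late $\Sigma$, and the two steps of Step 1 remain certified.

We claim that $(x'',H_{\rm new},g_{\rm new},y_{\rm new})$ is pinned in $D'$ for a suitable $\omega$. The following limits are uniform in $\omega$. First, $p_{\rm new}\T y_{\rm new}/q_{\rm new}\to2$, which gives \eqref{eq:block}. Next, Lemma~\ref{lem:P}(a) shows that
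\[
\cP(H_{\rm new},p_{\rm new},y_{\rm new})=\lambda'\ell'(\ell')\T,\qquad\ell'=\frac{a-\omega m}{\sqrt{1+\omega^2}},
\]
for some $\lambda'>0$. We have $-g_{\rm new}\T\ell'\to\omega\bar G/\sqrt{1+\omega^2}$, so (P2) holds by the choice of $\omega_0$. In the limit, the projection of $g_{\rm new}$ onto $\Pi$ is a nonzero multiple of $m$ and $y_{\rm new}$ is normal to $\Pi$, so (P3) holds as well.

It remains to arrange that $\lambda'\in\cL$. Lemma~\ref{lem:P}(c) with $\xi=m+(\sigma G/\kappa)a$ gives
\[
\lambda'=\frac{\sigma^2(1+G^2/\kappa)(1+\omega^2)}{(\omega-\sigma G/\kappa)^2}
=\sigma^2(1+\bar G^2)(1+\omega^{-2})(1+o(1)).
\]
This is continuous in $\omega$ and tends to zero. The values of $1+\omega^{-2}$ at the ends of $[\omega_0/2,\omega_0]$ have ratio at least $5/2>2$. For late $\Sigma$, some $\omega$ therefore gives $\lambda'=2^{-N'}\theta_0$ with an integer $N'\ge0$. This proves the claim.

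\medskip\noindent\emph{Step 3: the actual run.}
Now fix $\Sigma$, $\omega$ and both tilts. Subtract $\vartheta2^{-j}\chi_D$ from $f_-$, as in Lemma~\ref{lem:short}. Only $f_+$ is then active at $x$, and the earlier steps are unaffected. Take three steps with step sizes $2^{-j}$, $2^N$ and $1$, and call the resulting points $X_1,X_2,X_3$.

The first step is certified by Lemma~\ref{lem:short}. The point $X_2$ does not depend on $\vartheta$, so for each large $j$ we can choose $\vartheta\in J$ such that only one piece is active there. At $X_3$ we use the gradient of $f_+$. As $j\to\infty$, the three points and matrices tend to
\[
(x,H^\circ),\qquad(x',H'),\qquad(x'',H_{\rm new}).
\]
Indeed, the first limit is given by Lemma~\ref{lem:short}, and the others follow by continuity. It does not matter which pieces are active at $X_1$ and $X_2$. Their gradients differ by $y$, which is annihilated by $H^\circ$ and $H'$ and, by Lemma~\ref{lem:P}(b), has no effect on the limiting updates.

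Finally, $f_+(X_3)-f_-(X_3)\to0$. Add this constant times $\chi_{D'}$ to $f_-$, so that the pieces agree at $X_3$. For large $j$, the last two steps are certified, because the inequalities are strict in the limit. The witnesses other than $X_3$ lie outside $D'$, and the total modification of each piece has $C^r$ norm below $\varepsilon$. We obtain a stage in $D'$ for every large $j$, and the ends of these stages converge to the pinned tuple of Step 2.
\end{proof}

It remains to reach a first trap from $H_0=I$.

\begin{lemma}\label{lem:start}
Let $0<\varrho<\sqrt{1-2c_1}$, an integer $r$ and $\varepsilon>0$ be given. For all small $\zeta>0$ there is a trap in the ball $D$ with center $\zeta e_2$ and radius $\zeta/2$ whose stages have the following properties. The pieces differ from $\frac12\|x\|^2\pm x^{(1)}$ by functions $h$ with $\|h\|_r<\varepsilon$ and with $\|\nabla h\|<\zeta/8$ on $D$. The supports of these functions and all witnesses lie in the shell $\zeta/2\le\|x\|\le2\varrho$.
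\end{lemma}

\begin{proof}
Start with $f_\pm=\frac12\|x\|^2\pm x^{(1)}$, and put
\[
z=\zeta e_2,\qquad\nu=\nabla f_-(z)=\zeta e_2-e_1,\qquad a=\frac{e_2+\zeta e_1}{\sqrt{1+\zeta^2}},\qquad x_0=z+\varrho a.
\]
The plane $\Pi=\nu^\perp$ has the orthonormal basis $a,e_3$, and $z$ minimizes $f_-$ on $z+\Pi$. Let $D_0$ be the ball with center $x_0$ and radius $\varrho/2$. Add $-2\zeta(x^{(2)}-\zeta)\chi_{D_0}$ to $f_+$. This function has $C^r$ norm $O(\zeta)$, and now $f_+-f_-=-2\nu\T(x-z)$ on $\frac12D_0$. Also add $-tx^{(3)}\chi_D$ to both pieces, where $t>0$ will be chosen small after $\zeta$ has been fixed.

Apply Lemma~\ref{lem:short} at $x_0$ with the pieces interchanged, subtracting $\vartheta2^{-j}\chi_{D_0}$ from $f_+$. Here $H=I$, $g=\nu+\varrho a$ and $y=-2\nu$. Condition \eqref{eq:block} holds because $p\T y=2\|\nu\|^2>\|\nu\|^2+\varrho^2=q$. After the short step, take two steps with step size $1$. We compute their limits as $j\to\infty$.

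The matrix after the short step tends to
\[
\cP(I,p,y)=(1+\varrho^2/\|\nu\|^2)\,aa\T+e_3e_3\T.
\]
The second step thus leads to $z-\beta a$, where $\beta=\varrho^3/\|\nu\|^2$. For small $\zeta$, this point lies in the interior of the shell and outside $D\cup D_0$, and only $f_-$ is active there. The step is certified by \eqref{eq:theta}, since $1<1+\varrho^2/\|\nu\|^2<2(1-c_1)$. By Lemma~\ref{lem:P}(b), the next matrix is $aa\T+e_3e_3\T$, so the third step leads to $z$.

At $z$ we use the gradient $\bar g=\zeta e_2+e_1-te_3$ of $f_+$. Its projection onto $\Pi$ is $\gamma a-te_3$, where $\gamma=2e_1\T a>0$. The third step is certified: it satisfies \eqref{eq:armijo} strictly by \eqref{eq:theta} with $\theta=1$, and its final slope is positive. For finite $j$, add a multiple of $\chi_D$ to $f_-$ so that the pieces agree at the third iterate. This multiple tends to zero. For large $j$ we obtain stages in $D$ whose ends tend to $(z,\bar H,\bar g,\bar y)$, where $\bar y=-2e_1$ and $\bar H$ has range $\Pi$. By \eqref{eq:B}, the inverse of $\bar H$ on $\Pi$ is
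\[
B=e_3e_3\T+\frac{uu\T}{\beta(\beta+\gamma)},\qquad u=(\beta+\gamma)a-te_3.
\]

We check that this tuple is pinned for small $t$. Put $\bar p=-\bar H\bar g$ and $\bar q=\bar g\T\bar H\bar g$. The projection of $\bar y$ onto $\Pi$ is $-\gamma a$. As $t\to0$,
\[
\bar q\to\frac{\gamma^2\beta}{\beta+\gamma}<\beta(\beta+\gamma),\qquad\frac{\bar p\T\bar y}{\bar q}\to1,
\]
which gives \eqref{eq:block}. By Lemma~\ref{lem:P}(a), $\cP(\bar H,\bar p,\bar y)=\lambda e_3e_3\T$. To find $\lambda$, invert \eqref{eq:B} on $\Pi$ and let the step size tend to zero. The coefficient of $aa\T$ in \eqref{eq:B} tends to infinity while the other entries stay fixed, so
\[
\frac1\lambda=e_3\T Be_3-\frac{(\bar g\T e_3)^2}{\bar q}=1+\frac{t^2}{\beta(\beta+\gamma)}-\frac{t^2}{\bar q}.
\]
Hence $1<\lambda<2(1-c_1)$ for small $t$, and $\lambda\in\cL$. Conditions (P2) and (P3) hold with $\ell=e_3$ and $R=t$. The bounds on the modifications follow by choosing first $\zeta$ small, then $t$ small, and then discarding finitely many $j$.
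\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\mu=1,2,\dots$ we construct one run. Apply Lemma~\ref{lem:start} with parameters $\varrho_\mu$ and $\zeta_\mu<\min\{1/4,\varrho_\mu\}$, where $2\varrho_{\mu+1}<\zeta_\mu/2$. The shells are then disjoint and shrink to the origin.

For each $\mu$, apply Lemma~\ref{lem:continue} repeatedly: select a late stage of the current trap and pass to the trap that extends it. This gives stages $\Sigma_0,\Sigma_1,\dots$ in balls with $D_{i+1}\subset\frac12D_i$, each run extending the previous one. We require the modification that produces $\Sigma_i$ to have $\|\cdot\|_{r+\mu+i}$ below $\varepsilon2^{-\mu-i-1}$, and for $i\ge1$ also below $2^{-i}\zeta_\mu/8$.

Let $h_\pm$ be the sums of all modifications, over all $\mu$ and $i$. The series converge in every $C^k$ norm, and $\|h_\pm\|_r\le\varepsilon$. Every term vanishes near the origin, so $h_\pm$ vanish there to infinite order. In particular, the pieces are smooth and strongly convex.

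Fix $\mu$. Each step of the infinite run belongs to some stage $\Sigma_i$ in which it is not the last step. Its witnesses then lie outside $D_i$, and are therefore unaffected by later modifications and by those in other shells. So the step is certified for the final function, with only one piece active at each end. By Lemma~\ref{lem:cert}, the run is the one generated by the bracketing line search.

The iterates converge to the common point $x_*$ of the balls $D_i$. Each piece is active infinitely often, so $x_*$ lies on the ridge. With $\zeta=\zeta_\mu$, we have $\|x_*-\zeta e_2\|\le\zeta/2$ and $\|\nabla h_\pm(x_*)\|\le\zeta/4$. Let $d$ and $u$ be half the difference and half the sum of $\nabla f_+(x_*)$ and $\nabla f_-(x_*)$. Then $\|d-e_1\|\le\zeta/4$, $u^{(2)}\ge\zeta/4$ and $\|u\|\le2\zeta$. Hence
\[
d^{(1)}u^{(2)}-d^{(2)}u^{(1)}\ge(1-\zeta/4)\zeta/4-\zeta^2/2>0,
\]
and the two gradients are linearly independent.
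\end{proof}

\begin{remark}
As $\lambda\downarrow0$, the pieces of $x\mapsto(f(x_*+\lambda x)-f(x_*))/\lambda$ converge, with all derivatives and uniformly on bounded sets, to those of a function $|v_1\T x|+v_2\T x$ with $v_1,v_2$ independent. By invariance, each rescaled function has a failing run for the bracketing line search. The conclusion of \cite{XW} is thus destroyed by smooth convex perturbations of the pieces that are arbitrarily small on any given bounded set.
\end{remark}

\begin{remark}
Any BFGS sequence that converges to a point $x_*$ with independent gradients has $\liminf\alpha_k=0$, so short steps are unavoidable. To see this, we test $B_k$ on a vector $e$ with $\nabla f_\pm(x_*)\T e=1$, a device used in \cite{Xie}. Since $g_k\T e\to1$, $y_k\T e\to0$ and $s_k\T y_k\ge(1-c_2)\alpha_kq_k$, relation \eqref{eq:B} gives
\[
0<e\T B_{k+1}e\le e\T B_ke-\frac{1+o(1)}{q_k}+\frac{o(1)}{\alpha_kq_k}.
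\]
If $\inf\alpha_k>0$, then $\sum1/q_k<\infty$. This is impossible, because \eqref{eq:armijo} gives $\sum\alpha_kq_k<\infty$.
\end{remark}

\section{A polynomial example}\label{sec:poly}

The function in Theorem~\ref{thm:main} is adapted to the runs and is not analytic. One might hope that an analogue of Powell's theorem still holds for polynomial or for generic pieces. We show that it does not.

In this section $n=3$, and we write $f=\phi+|\psi|$, so that $f_\pm=\phi\pm\psi$. At a point of the ridge where $\nabla\phi$ and $\nabla\psi$ are independent, choose $\ell\ne0$ orthogonal to both, and choose $e$ with $\nabla\phi\T e=1$ and $\nabla\psi\T e=0$. We call the point \textbf{twisted} if
\begin{gather*}
\nabla^2\phi[\ell,\ell]>0,\qquad\nabla^2\psi[\ell,\ell]=0,\qquad\nabla^2\psi[\ell,e]\ne0,\\
\kappa:=\frac{\nabla^3\psi[\ell,\ell,\ell]}{6\,\nabla^2\psi[\ell,e]\,\nabla^2\phi[\ell,\ell]}\in\Bigl(-1,-\frac58\Bigr).
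\end{gather*}
These conditions do not depend on the choice of $\ell$ and $e$. A twisted point is not stationary.

\begin{theorem}\label{thm:twist}
Let $\bar x$ be a twisted point of $f=\phi+|\psi|$. Every neighborhood of $\bar x$ contains a BFGS sequence, for some $H_0\succ0$, that converges to a twisted point. Moreover, every smooth pair sufficiently close to $(\phi,\psi)$ in the $C^3$ norm on a neighborhood of $\bar x$ has a twisted point.
\end{theorem}

\begin{corollary}
The function \eqref{eq:quartic} is the maximum of two strongly convex polynomials, and its minimizer, the origin, is non-degenerate. Every neighborhood of the origin contains a BFGS sequence that converges to a non-stationary point.
\end{corollary}

\begin{proof}
Here $\phi=\frac12\|x\|^2+100\|x\|^4$ and $\psi=v+4z^3-3zw^2$. Since $\|\nabla^2\psi\|\le30\|x\|$, the Hessians of the pieces are at least $(1-30\|x\|+400\|x\|^2)I\succeq\frac7{16}I$. Their gradients at the origin are $\pm e_1$. At $(0,w,0)$ with $w\ne0$, put $K=1+400w^2$, $\ell=(3w^2,0,1)$ and $e=(0,1/(Kw),0)$. Then
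\[
\nabla^2\phi[\ell,\ell]=K(1+9w^4),\quad\nabla^2\psi[\ell,\ell]=0,\quad\nabla^2\psi[\ell,e]=-6/K,\quad\nabla^3\psi[\ell,\ell,\ell]=24.
\]
Thus $\kappa=-2/(3+27w^4)$, and the point is twisted for $0<|w|\le1/4$.
\end{proof}

To prove Theorem~\ref{thm:twist}, we first describe the twisted points near $\bar x$. Choose a smooth vector field $\ell$ orthogonal to $\nabla\phi$ and $\nabla\psi$ with $\nabla^2\phi[\ell,\ell]=1$, and let $K=\nabla^2\psi[\ell,\ell]$. Let a dot denote the derivative along $\ell$ at $\bar x$. Differentiating the orthogonality relations gives $\nabla\phi\T\dot\ell=-1$ and $\nabla\psi\T\dot\ell=0$. Hence $\dot\ell\in-e+\R\ell$, and
\[
\dot K=\nabla^3\psi[\ell,\ell,\ell]-2\nabla^2\psi[\ell,e]=(6\kappa-2)\nabla^2\psi[\ell,e]\ne0.
\]
So $(\phi,\psi,K)$ is a local diffeomorphism. It changes little in $C^1$ when $(\phi,\psi)$ changes little in $C^3$. A nearby solution of $\psi=K=0$ therefore persists, and the other conditions are open. This proves the second assertion of the theorem.

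It also follows that the twisted points near $\bar x$ form a smooth curve $a(\tau)$, parametrized by $\tau=\phi(a(\tau))$. Along this curve we take $e=a'(\tau)$, $\omega=-\nabla^2\psi[\ell,e]$ and $\nu=\omega\nabla\psi/\|\nabla\psi\|^2$. Every $x$ near $\bar x$ has a unique representation $x=a(\tau)+R\ell(\tau)+v\nu(\tau)$, with $(\tau,R,v)$ depending smoothly on $x$. If $R\ne0$, the \textbf{chart} of $x$ is the affine coordinate system
\[
(Z,W,V)\mapsto a(\tau)+RZ\,\ell(\tau)+R^2W\,e(\tau)+R^3V\,\nu(\tau).
\]
In its own chart, $x$ has $Z=1$ and $W=0$. In this chart we use the objective
\[
\frac{f-\tau}{R^2}=\Phi+\eta|\Psi|,\qquad\Phi=\frac{\phi-\tau}{R^2},\quad\Psi=\frac{\psi}{\omega R^3},\quad\eta=|\omega R|.
\]
From now on, $\kappa$ denotes its value at $\bar x$. By Taylor's theorem, as $R\to0$ and $\tau\to\phi(\bar x)$,
\begin{equation}\label{eq:model}
\Phi\to W+\tfrac12Z^2,\qquad\Psi\to V-WZ-\kappa Z^3
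\end{equation}
in $C^2$ on bounded sets.

The run will alternate between a short step across the ridge and a long step back to it. Its limiting form is described by the constants
\begin{gather*}
\rho=\frac{2\kappa}{1-\kappa}\in\Bigl(-1,-\frac{10}{13}\Bigr),\qquad A_*=-\frac{\kappa(1-\rho)^2}{\rho^2}>0,\qquad M_*=1-\frac{A_*}{1-\rho},\\
T_*=-\frac1{\rho(1+\rho)}-1>0,\qquad E_*=\frac{T_*(1-M_*)^2}{\rho^2(1+T_*)^2}>0.
\end{gather*}
Using $\kappa=\rho/(2+\rho)$, we find
\begin{equation}\label{eq:fixed}
\frac{M_*+T_*}{1+T_*}=\frac{1+\rho+\rho^2}{2+\rho}=\rho M_*,\qquad(1+T_*)\rho^6=\frac{|\rho|^5}{1-|\rho|}>\frac{10^5}{3\cdot13^4}>1.
\end{equation}
For example, $\kappa=-2/3$ gives $\rho=-4/5$, $A_*=27/8$, $M_*=-7/8$ and $T_*=21/4$. We also fix $\beta>1$ with $c_1<(\beta-1)/(\beta+1)<c_2$.

Consider a state $\xi=(x,l,S)$, expressed in the chart of $x$. Put $A=\nabla\Psi(x)\T l$, and write the quadratic form of $S$ as
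\[
\Lambda\left[(V-MW)^2+EW^2\right],\qquad\Lambda,E>0.
\]
For a small $\delta>0$, we call the state \textbf{admissible} if
\begin{equation}\label{eq:adm}
\begin{gathered}
-\Lambda^{-2}\le\Psi(x)<0,\qquad\left|(\nabla\Phi(x)+\beta\eta\nabla\Psi(x))\T l\right|\le\sqrt\delta\,\eta,\\
|A-A_*|\le\delta^2,\qquad|M-M_*|\le\sqrt\delta,\qquad E_*/2\le E\le2E_*.
\end{gathered}
\end{equation}
All statements below hold when first $\delta$ and then
\[
\epsilon=|\tau-\phi(\bar x)|+|R|+\frac1{\Lambda\eta^2}
\]
are taken small enough. Constants in $O(\cdot)$ do not depend on $\delta$ or the state, and $o(\cdot)$ refers to $\epsilon\to0$, uniformly over admissible states and $T\in[T_*-\delta,T_*+\delta]$. By \eqref{eq:model} and \eqref{eq:adm}, $x=(1,0,\kappa)+o(1)$, the vector $l$ is bounded, and $l^{(2)}=-1+o(1)$.

\begin{lemma}\label{lem:turn}
Let $\xi$ be admissible and $|T-T_*|\le\delta$. The step $s=2\eta\,l/(TA\Lambda)$ satisfies \eqref{eq:armijo} and \eqref{eq:wolfe} and ends in $\{\Psi>0\}$. In the same chart, the next state $(x_+,l_+,S_+)$ has
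\[
l_+=(1,\mu,\mu+3\kappa)+o(1),\qquad\mu=\frac A{1-M}-1,
\]
and the quadratic form of $S_+/\Lambda$ is $(V-MW)^2+T(V-W)^2$, up to $o(1)$ in its coefficients. As $T$ varies, $x_+$ and $l_+$ vary by $O(\delta\eta)$.
\end{lemma}

\begin{proof}
The step has length of order $\eta/\Lambda\gg\Lambda^{-2}$, so it crosses the ridge. By \eqref{eq:adm}, the derivatives of the objective along $l$ before and after the crossing are
\[
-\eta\bigl((\beta+1)A+O(\sqrt\delta)\bigr)\qquad\text{and}\qquad-\eta\bigl((\beta-1)A+O(\sqrt\delta)\bigr).
\]
Both are negative, and their ratio lies strictly between $c_1$ and $c_2$. This gives \eqref{eq:armijo} and \eqref{eq:wolfe}.

In the notation of Lemma~\ref{lem:state},
\[
y=2\eta\bigl(\nabla\Psi(x)+O(1/\Lambda)\bigr),\qquad b=\frac{4\eta^2}{T\Lambda}(1+o(1)),\qquad g\T l=O(\eta).
\]
Both $\hat g$ and $h$ equal $(1,0)+o(1)$, so $\Lambda E\,d=(0,1,M)+o(1)$. Since $\nabla\Psi(x)=(-3\kappa,-1,1)+o(1)$, the first two terms of \eqref{eq:dir}, multiplied by $\Lambda E$, add up to
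\[
(0,1,M)+\frac{1-M}A\,l+o(1).
\]
They depend on $T$ only through $g$ and $y/y\T l$, which vary by $O(1/\Lambda)=o(\eta)$. The last term of \eqref{eq:dir}, multiplied by $\Lambda E$, is
\[
(1+o(1))\,\frac{E\,g\T l}{TA^2}\,l.
\]
It has size $O(\eta)$ and varies by $O(\delta\eta)$. Normalizing the first component gives $l_+^{(2)}=\mu+o(1)$ and $\nabla\Psi(x)\T l_+=o(1)$. This proves the claims about $l_+$, and $x_+$ varies only by $O(\eta/\Lambda)$.

Finally, \eqref{eq:S} gives $1/q_{k+1}=\Lambda E(1+o(1))$. To leading order, the update of $S$ thus adds $\Lambda T(V-W)^2$ and removes $\Lambda EW^2$.
\end{proof}

Along the new search line, \eqref{eq:model} gives
\begin{equation}\label{eq:line}
\begin{aligned}
\Phi(x_++tl_+)&=\tfrac12+(1+\mu)t+\tfrac12t^2+o(1),\\
\Psi(x_++tl_+)&=-t^2(\mu+3\kappa+\kappa t)+o(1),
\end{aligned}
\end{equation}
in $C^2$ on bounded intervals. Since $\mu=-\rho+O(\sqrt\delta)$, the line crosses the ridge transversally at
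\[
t_1=-3-\mu/\kappa+o(1)=\rho-1+O(\sqrt\delta).
\]
Let $m(\xi,T)$ be the value of $(\nabla\Phi-\beta\eta\nabla\Psi)\T l_+$ at this crossing. It is continuous in $(\xi,T)$. By the implicit function theorem, it is a uniformly Lipschitz function of $(x_+,l_+)$. Hence
\begin{equation}\label{eq:miss}
m(\xi,T)=\Bigl(1-\frac1\kappa\Bigr)\Bigl(\frac A{1-M}-\frac{A_*}{1-M_*}\Bigr)+o(1),\qquad m(\xi,T)-m(\xi,T_*)=O(\delta\eta).
\end{equation}
For the first formula we used $1+\mu+t_1=(1-1/\kappa)(\mu+\rho)+o(1)$.

We call an admissible state \textbf{aimed} if $m(\xi,T_*)=0$. By \eqref{eq:miss}, the parameter $T$ has too little effect on the current line to spoil the aim. This leaves it free to aim the following line.

\begin{lemma}\label{lem:cycle}
From an aimed state, two Armijo-Wolfe steps lead to another aimed state. The new iterates are off the ridge and within $O(|R|)$ of $x$, and the new parameters satisfy
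\[
R'=(\rho+o(1))R,\qquad\tau'=\tau+O(R^2),\qquad\Lambda'\eta'^2\ge\Lambda\eta^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:miss}, an aimed state has $\mu=-\rho+o(1)$ and $M=M_*+O(\delta^2)$. In particular, $t_1=\rho-1+o(1)$. Take the step of Lemma~\ref{lem:turn}, with any $T\in[T_*-\delta,T_*+\delta]$. Since $1+\mu>0$, the next search direction is a positive multiple of $-l_+$. Follow it to the point $x'$ just before the crossing at $t_1$ where $\Psi=\Lambda^{-3}$. By \eqref{eq:line}, this step is asymptotically the exact minimization of a quadratic, so it satisfies \eqref{eq:armijo} and \eqref{eq:wolfe}. At $x'$ we have $Z=\rho+o(1)$ and
\begin{equation}\label{eq:arrive}
\nabla\Psi\T l_+=-\kappa(1-\rho)^2+o(1),\qquad(\nabla\Phi-\beta\eta\nabla\Psi)\T l_+=O(\delta\eta).
\end{equation}

Apply Lemma~\ref{lem:state} to this long step. The numbers $b$ and $|y\T l_+|$ are of order $1$, and $d=O(1/\Lambda)$. By \eqref{eq:arrive}, $|g\T l_+|$ is of exact order $\eta$. The normalized direction therefore changes by $O(1/(\Lambda\eta))=o(\eta)$, and $S_+$ changes by $O(\eta^{-2})=o(\Lambda)$. So \eqref{eq:arrive} and the description of $S_+$ in Lemma~\ref{lem:turn} remain valid for the state $\xi'(T)$ at $x'$.

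We now pass to the chart of $x'$. In the original variables, $x'=a(\tau)+RZ\ell(\tau)+O(R^2)$, which gives the stated formulas for $R'$ and $\tau'$. The frames $(\ell,e,\nu)$ of the two charts differ by $O(R^2)$. In the old coordinates, the new coordinate vectors are thus
\[
(\rho,0,O(1))+o(1),\qquad(0,\rho^2,0)+o(1),\qquad(0,0,\rho^3)+o(1).
\]
The transition matrix and its inverse are bounded, and the normalized direction is multiplied by $\rho+o(1)$. The objective and $\bar B$ are multiplied by $(R/R')^2$. Since $R'$ and $R$ have opposite signs,
\[
\Psi'=(\rho^{-3}+o(1))\Psi,\qquad\Phi'+\beta\eta'\Psi'=(R/R')^2(\Phi-\beta\eta\Psi)+\text{const}.
\]
Together with \eqref{eq:arrive}, this gives $A'=A_*+o(1)$ and the second condition in \eqref{eq:adm}.

Substituting $(\rho^2W,\rho^3V)$ in the form of $S_+$, dividing by $\rho^2$ and completing the square, we get
\[
\frac{\Lambda'}\Lambda=(1+T)\rho^4+o(1),\qquad M'=\frac{M+T}{\rho(1+T)}+o(1),\qquad E'=\frac{T(1-M)^2}{\rho^2(1+T)^2}+o(1).
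\]
By \eqref{eq:fixed}, $M'=M_*+O(\delta)$, $E'=E_*+O(\delta)$, and
\[
\frac{\Lambda'\eta'^2}{\Lambda\eta^2}=(1+T)\rho^6+o(1)>1.
\]
The first condition in \eqref{eq:adm} holds because $\Psi'(x')=(\rho^{-3}+o(1))\Lambda^{-3}$. Thus $\xi'(T)$ is admissible for every $T$, and it depends continuously on $T$.

Finally,
\[
M'-M_*=\frac{1-M_*}{\rho(1+T_*)^2}\,(T-T_*)+O(\delta^2),
\]
and the coefficient of $T-T_*$ is nonzero. By \eqref{eq:miss}, the numbers $m(\xi'(T),T_*)$ have opposite signs at $T=T_*\pm\delta$. Some $T$ in between makes $\xi'(T)$ aimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twist}]
Only the first assertion remains. Take $\tau=\phi(\bar x)$, a small $R>0$, $\Lambda=\eta^{-3}$ and $E=E_*$. Choose $x=(1,0,V)$ with $\Psi(x)=-\Lambda^{-3}$, and determine $l$ from $l^{(1)}=1$, $\nabla\Psi(x)\T l=A_*$ and $\nabla\Phi(x)\T l=-\beta\eta A_*$. This is an admissible state for every $M\in[M_*-\delta,M_*+\delta]$. By \eqref{eq:miss} and the intermediate value theorem, it is aimed for some $M$. As noted in Section~\ref{sec:relations}, it arises from a positive definite $H_0$.

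Now apply Lemma~\ref{lem:cycle} repeatedly. The numbers $|R|$ decrease geometrically, the total change of $\tau$ is bounded by a constant times the square of the initial $R$, and $\Lambda\eta^2$ does not decrease. If the initial $R$ is small enough, $\epsilon$ therefore stays small and the process continues indefinitely. The iterates remain as close to $\bar x$ as we wish, and they converge to a point of the curve $a(\cdot)$, which is twisted.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the BFGS method can converge to a non-stationary point on the ridge between two smooth strongly convex functions, arbitrarily close to a non-degenerate minimizer. Its ability to escape from a flat ridge does not survive even a very slight bending of the ridge in three dimensions. For the standard line search and $H_0=I$ this happens with $C^\infty$ pieces. For general Armijo-Wolfe steps it happens with polynomial pieces, and convergence to non-stationary points occurs on an open set of problems.

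Both constructions need iterates that land extremely close to the ridge. We do not know whether a random starting point or a randomized line search excludes this behavior almost surely. We also do not know whether it can occur with two quadratic pieces, or with two polynomial pieces and the bracketing line search.

\end{document}
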